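# The Slowest Possible Rates in the Classification of a Spatial Gaussian Observation with Unknown Means and Sill

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation of a stationary Gaussian field with known correlation is assigned to one of two populations with unknown regression means and sill. The $n$ training sites fill a growing cube of $\mathbb Z^m$ around it. We determine how slowly the error rate of the best classifier can approach the Bayes error, in the local minimax sense. Under the assumptions of Dučinskas (2009), a nonincreasing sequence $b_n$ is a lower bound for the difference in some model if and only if $\sum b_n/(n\ln n)<\infty$. If the eigenvalues of the correlation matrix are also bounded away from zero, the condition becomes $\sum b_n/n<\infty$. In particular, those assumptions do not imply the published $O(n^{-2})$ remainder in the expansion of the expected error rate. For bounded regressors and a bounded spectral density with integrable reciprocal, this remainder holds for all admissible designs if and only if the correlations are absolutely summable and the spectral density is bounded away from zero.

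**Keywords:** Gaussian random field, Bayes discriminant function, expected error rate, minimax lower bound, kriging, integral test.

## 1 Introduction

When a spatial observation is classified, the labelled observations around it are used twice. They provide estimates of the parameters, and they predict the noise at the point of interest. These two uses interfere. The neighbours must be centred at estimated means before they can serve for prediction, so the estimation error is multiplied by the kriging weights.

The cost of estimation is measured by the regret, which is the expected error rate (EER) of a rule minus the error rate of the Bayes rule. In classical discriminant analysis with $n$ independent observations it has order $1/n$. One may expect the same order whenever all parameters are estimated at the rate $n^{-1/2}$.

Switzer [1] considered discriminant analysis for spatial data, and error expansions for correlated training samples were obtained in [2, 3]. Dučinskas [4] allowed the classified observation to be correlated with the training sample. He expanded the EER of the plug-in Bayes discriminant function (BPDF) and stated a remainder $O(n^{-2})$. His only condition on the correlation is a bound on the largest eigenvalue of the correlation matrix. Related approximations are given in [5], for random labels in [6], and for estimated anisotropy in [7]. These works study particular rules. We know of no earlier determination of the rates that the assumptions of [4] allow for arbitrary rules.

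In this paper we find these rates for increasing cubes of a lattice. The regret of the BPDF always tends to zero. However, the local minimax regret can exceed $(\ln\ln n)^{-1-\epsilon}$ for all large sample sizes, although it cannot stay above $1/\ln\ln n$. If the smallest eigenvalue is bounded below, as it is in the presence of a nugget, the same holds with $\ln n$ in place of $\ln\ln n$. The examples have only three unknown parameters, each estimated at the rate $n^{-1/2}$. We also give a necessary and sufficient condition for the expansion of [4] to hold for all designs with bounded regressors, assuming that the reciprocal spectral density is integrable.

Slow convergence is familiar in nonparametric classification [8], where it is caused by the size of the model. The influence of spectral zeros on the estimation of a mean was studied by Adenstedt [9]. Our proofs use Le Cam's two-point method [10], the Rudin–Shapiro signs [11], a recursion in the spirit of Fournier's construction of bounded functions [12], and a matrix form of Wiener's lemma [13, 14].

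## 2 The model and definitions

In population $\Omega_l$, $l=1,2$, the observation at $s$ is
$$Z(s)=x'(s)\beta_l+\varepsilon(s),\qquad \operatorname{cov}\{\varepsilon(s),\varepsilon(t)\}=\sigma^2r(s-t).$$
Here $x(s)\in\mathbb R^q$ is nonrandom, $\varepsilon$ is a centred Gaussian field, and the correlation function $r$ is known. The unknown parameter is $\Psi=(\beta,\sigma^2)$, where $\beta'=(\beta_1',\beta_2')$. We classify $Z_0=Z(0)$, with fixed prior probabilities $\pi_1,\pi_2>0$, and put $\gamma=\ln(\pi_1/\pi_2)$.

Let $|s|$ be the maximum norm, and let
$$B_L=\{s\in\mathbb Z^m:|s|\le L\},\qquad D_L=B_L\setminus\{0\},\qquad n=n_L=|D_L|.$$
The training sample $T$ is observed on $D_L$, and $L\to\infty$. Its labels come from a fixed configuration $y$, with $y(s)=1$ for $\Omega_1$ and $y(s)=-1$ for $\Omega_2$. We set $y(0)=0$. Thus $T\sim N_n(X\beta,\sigma^2R)$, where $X$ is the $n\times2q$ design matrix. The class sizes are $n_1,n_2$. A *model* is a triple $(r,x,y)$. It has *constant means* if $q=1$ and $x\equiv1$.

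Let $r_0$ be the vector of correlations between $Z_0$ and $T$. Let $x_0=x(0)$, $H=(I_q,I_q)$ and $G=(I_q,-I_q)$. Put
$$\alpha_L=r_0'R^{-1},\qquad k=k_L=1-r_0'R^{-1}r_0,\qquad \Gamma=(X'R^{-1}X)^{-1},$$
$$\Lambda_0=\alpha_LX-x_0'H/2,\qquad d=d_L=\Lambda_0\Gamma\Lambda_0'.$$
The kriging variance $k_L$ decreases to a limit $k_\infty\ge0$. We always assume that $\delta=x_0'G\beta\ne0$, and write $\Delta=|\delta|/\sigma$ and $\Delta_0=\Delta/\sqrt k$.

The variable $Y=Z_0-\alpha_LT$ is independent of $T$. In $\Omega_l$ it has distribution $N(-\Lambda_0\beta-(-1)^l\delta/2,\ \sigma^2k)$. The Bayes rule chooses $\Omega_1$ when
$$(Y+\Lambda_0\beta)\,\delta/(k\sigma^2)+\gamma>0.\tag{1}$$
Its error rate is $P_B=\sum_l\pi_l\Phi(Q_l)$, where $Q_l=-\Delta_0/2+(-1)^l\gamma/\Delta_0$. The BPDF is (1) evaluated at
$$\hat\beta=\Gamma X'R^{-1}T,\qquad \hat\sigma^2=(T-X\hat\beta)'R^{-1}(T-X\hat\beta)/(n-2q).$$

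**Definition 1.** The *regret* $\rho_L(\chi;\Psi)$ of a possibly randomized rule $\chi(T,Z_0)$ is its misclassification probability minus $P_B$. The regret of the BPDF is denoted by $\rho_L$. The *local minimax regret* at $\Psi$ is
$$\rho_L^*=\inf_\chi\ \sup\bigl\{\rho_L(\chi;\beta+h,\sigma^2):\ h'\Gamma^{-1}h\le\sigma^2\bigr\}.$$

The rules in this infimum may use both $\sigma^2$ and the centre $\beta$.

**Definition 2.** A positive nonincreasing sequence $(b_n)$ is a *lower rate* for a model if $\liminf_L\rho_L^*/b_{n_L}>0$ for every $\Psi$ with $\delta\neq0$.

The expansion of [4] is
$$\rho_L=\frac{\pi_1\varphi(Q_1)}{2\Delta_0}\Bigl\{C+\frac{2\gamma^2}{n-2q}\Bigr\}+\mathrm{Rem}_L,\tag{2}$$
where $C=\Lambda\Gamma\Lambda'\Delta_0^2/k$ and $\Lambda=\Lambda_0-\gamma x_0'G/\Delta_0^2$. We take (2) as the definition of $\mathrm{Rem}_L$. In [4], $C$ is printed with $\sigma^2\Gamma$ in place of $\Gamma$. The form above is scale invariant, and the two agree for $\sigma=1$.

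We need some standard kriging identities. For a row vector $a$ indexed by $D_L$,
$$\operatorname{mse}(a):=\sigma^{-2}\operatorname{var}\Bigl(\varepsilon(0)-\sum_sa(s)\varepsilon(s)\Bigr)=k+(a-\alpha_L)R(a-\alpha_L)'.\tag{3}$$
Let $\bar R$ be the correlation matrix on $B_L$, and let $e_0$ be the indicator of the origin. If $z_D$ is the restriction of $z$ to $D_L$, then
$$z'\bar R^{-1}z=z_D'R^{-1}z_D+(z(0)-\alpha_Lz_D)^2/k.\tag{4}$$
For constant means, it follows that
$$e_0'\bar R^{-1}e_0=\frac1k,\qquad \min\bigl\{z'\bar R^{-1}z:\ z=e_0-t_1\mathbf 1-t_2y,\ t_1,t_2\in\mathbb R\bigr\}=\frac1{k+d}.\tag{5}$$
Indeed, with $h=(t_1+t_2,t_1-t_2)'$, the quantity minimized is $h'\Gamma^{-1}h+(1+\Lambda_0h)^2/k$. Also for constant means, the inequality $(\Lambda_0h)^2\le d\,h'\Gamma^{-1}h$ with $h=(1,-1)'$ gives
$$d_L\ge(\alpha_Ly)^2/(y'R^{-1}y).\tag{6}$$

Below, $\|\cdot\|$ is the Euclidean, $\ell^2$ or operator norm. Vectors on finite sets are extended by zero when necessary. The positive constants $c,K$ do not depend on $L$ and may change from line to line.

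## 3 The possible rates of the regret

The assumptions of [4] are:

(A1) $n(X'X)^{-1}$ converges to a positive definite matrix;

(A2) $X$ has rank $2q$ for large $L$, and $\lambda_{\max}(R)\le v<\infty$;

(A3) $n_1/n_2$ has a finite positive limit.

We also consider the additional assumption

(A4) $\lambda_{\min}(R)\ge v_0>0$.

**Theorem 1.** *Fix $m\ge1$, the prior probabilities, and a positive nonincreasing sequence $(b_n)$.*

*(a) The sequence is a lower rate for some model satisfying* (A1)–(A3) *if and only if*
$$\sum_{n\ge2}\frac{b_n}{n\ln n}<\infty.\tag{7}$$

*(b) It is a lower rate for some model satisfying* (A1)–(A4) *if and only if*
$$\sum_{n\ge1}\frac{b_n}{n}<\infty.\tag{8}$$

*When the series converges, the model can be chosen with constant means and $n_1/n_2\to1$. In (b), all eigenvalues of $R$ can be kept in $[1-\eta,1+\eta]$ for any prescribed $\eta>0$. In these models, for large $L$, we have $\rho_L\ge cb_n$ and, except for at most two values of $\Delta$, also $|\mathrm{Rem}_L|\ge cb_n^2$.*

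*In every model satisfying* (A1)–(A3)*, the BPDF has $\rho_L\to0$ and $\sum_L\rho_L/(L\ln L)<\infty$. If* (A4) *also holds, then $\sum_L\rho_L/L<\infty$.*

The proof uses four lemmas. We first record some consequences of the assumptions. By (A1) and (A2),
$$\|X\|^2\le Kn,\qquad \|\Gamma\|\le v\|(X'X)^{-1}\|\le K/n.\tag{9}$$

Every finite subset of the lattice has a translate in some $D_L$. So the eigenvalue bound in (A2) means that
$$r(s)=\int\exp(\mathrm i\,s\cdot\omega)f(\omega)\,d\omega,\qquad s\in\mathbb Z^m,\qquad 0\le f\le v,$$
where $d\omega$ is normalized Lebesgue measure on $[-\pi,\pi]^m$. In particular, all finite correlation matrices on the lattice are nonsingular. Likewise, (A4) means that $f\ge v_0$ almost everywhere. The integral defines a continuous correlation function on $\mathbb R^m$, so all our examples are restrictions of nuggetless fields.

Suppose that $1/f$ is integrable. The real sequences $z\in\ell^2$ with $\mathcal E(z)=\int|\hat z|^2/f<\infty$ form a Hilbert space. It contains all finitely supported sequences and has reproducing kernel $r(s-t)$. Hence, for a finite set $S$ with correlation matrix $R_S$,
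$$u'R_S^{-1}u=\min\{\mathcal E(z):\ z=u\text{ on }S\}.\tag{10}$$
In particular, $1/k_L\le\mathcal E(e_0)$, and so $k_\infty>0$.

The first lemma reduces the problem to the study of $d_L$.

**Lemma 1.** *Assume* (A1)–(A3).

*(i) $\rho_L\le K(d_L+n^{-1/2})$ and $\rho_L^*\le K(d_L+n^{-1/2})$.*

*(ii) If $k_\infty>0$, then, locally uniformly in $\Psi$,*
$$\mathrm{Rem}_L=\kappa_Ld_L^2+O\bigl(d_L^{5/2}+d_L^{3/2}n^{-1/2}+n^{-2}\bigr).$$
*The coefficients $\kappa_L$ are locally bounded. They converge to a limit $\kappa$ that vanishes for at most two values of $\Delta$.*

*(iii) Let $k_\infty>0$. Along any sequence of $L$ on which $d_L\to0$ and $nd_L\to\infty$, we have $\mathrm{Rem}_L/d_L^2\to\kappa$, and eventually $\rho_L\ge cd_L$ and $\rho_L^*\ge cd_L$.*

*Proof.* By a change of sign we may assume that $\delta>0$. The Bayes rule then compares $Y$ with the threshold
$$\tau=-\Lambda_0\beta-\gamma k\sigma^2/\delta.$$
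The threshold $\tau+\sigma\sqrt k\,\xi$ has error rate
$$\psi(\xi)=\pi_1\Phi(Q_1+\xi)+\pi_2\Phi(Q_2-\xi).$$

Put $U_1=\Lambda_0(\hat\beta-\beta)$, $U_2=x_0'G(\hat\beta-\beta)$ and $U_3=\hat\sigma^2-\sigma^2$. The pair $(U_1,U_2)$ is centred Gaussian, with variances $\sigma^2d$ and $O(1/n)$. The variable $U_3$ is independent of this pair and is distributed as $\sigma^2(\chi^2_{n-2q}/(n-2q)-1)$. When $U_2>-\delta$, the error rate of the BPDF given $T$ is $\psi(\xi)$, where
$$\xi=-\frac1{\sigma\sqrt k}\Bigl\{U_1+\gamma k\Bigl(\frac{\sigma^2+U_3}{\delta+U_2}-\frac{\sigma^2}{\delta}\Bigr)\Bigr\}.\tag{11}$$

(i) The event $|U_2|>\delta/2$ has probability $O(1/n)$. Outside it, $\xi$ differs from $-U_1/(\sigma\sqrt k)$ by at most $K(|U_2|+|U_3|)$, since $k\le1$. As $|\psi'|\le1$, the EER is at most
$$E\psi\bigl(-U_1/(\sigma\sqrt k)\bigr)+Kn^{-1/2}=\sum_l\pi_l\Phi\bigl(a_l/\sqrt{k+d}\bigr)+Kn^{-1/2},$$
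where $a_l=Q_l\sqrt k=-\Delta/2+(-1)^l\gamma k/\Delta$.

For $t\ge k$ and $z=a_l/\sqrt t$, the derivative of $\Phi(a_l/\sqrt t)$ has modulus $|z|\varphi(z)/(2t)$. This is at most $K/\max(k,a_l^2)$, and $\max(k,a_l^2)\ge c$. The bound for $\rho_L$ follows. It is locally uniform in $\beta$, and by (9) the ellipsoid in Definition 1 has diameter $O(n^{-1/2})$. So the bound also holds for $\rho_L^*$.

(ii) The conditional error rate is a bounded function of $U=(U_1,U_2,U_3)$. On $\|U\|\le\delta/2$, its derivatives up to order five are bounded uniformly in $L$. It therefore differs from its Taylor polynomial of degree four by at most $K\|U\|^5$, for all $U$.

Since $\pi_1\varphi(Q_1)=\pi_2\varphi(Q_2)$, we have $\psi'(0)=0$ and
$$\psi''(0)=\pi_1\varphi(Q_1)\Delta_0,\qquad \psi^{(4)}(0)=\psi''(0)\bigl(\Delta_0^2/4+3\gamma^2/\Delta_0^2-3\bigr).$$
The linear part of (11) has variance $\{C+2\gamma^2/(n-2q)\}/\Delta_0^2$. So the quadratic term gives the main term of (2).

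All third moments of $U$ vanish except $EU_3^3=O(n^{-2})$. The term in $U_1^4$ contributes $\kappa_Ld^2$, with $\kappa_L=\psi^{(4)}(0)/(8k^2)$. The other quartic terms contribute $O(d^{3/2}n^{-1/2}+n^{-2})$, and $E\|U\|^5=O(d^{5/2}+n^{-5/2})$. Finally, $\Delta_0\to\Delta/\sqrt{k_\infty}$, and $\psi^{(4)}(0)$ vanishes for at most two positive values of $\Delta_0$.

(iii) The assertions on $\mathrm{Rem}_L$ and $\rho_L$ follow from (ii), because $C\sim d\Delta_0^2/k$ by (9).

For $\rho_L^*$, take $\beta^\pm=\beta\pm\sigma\Gamma\Lambda_0'/\sqrt d$. Both points lie in the ellipsoid of Definition 1. The corresponding densities $p^\pm$ of $T$ satisfy $\int\min(p^+,p^-)=2\Phi(-1)$. The Bayes thresholds satisfy
$$\tau^--\tau^+=2\sigma\sqrt d+O(n^{-1/2}).$$
Let $p_l^\pm$ be the density of $Y$ in $\Omega_l$, and let $\delta^\pm=x_0'G\beta^\pm$. For $|z-\tau^\pm|\le1$,
$$|\pi_1p_1^\pm(z)-\pi_2p_2^\pm(z)|=\pi_2p_2^\pm(z)\Bigl|\exp\frac{\delta^\pm(z-\tau^\pm)}{k\sigma^2}-1\Bigr|\ge c|z-\tau^\pm|.$$

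The regret of a rule at $\beta^\pm$ is the integral of the left side, multiplied by $p^\pm(t)$ and by the probability of disagreeing with the Bayes rule at $(t,z)$. For $\tau^+<z<\tau^-$ the two Bayes rules make opposite decisions. The sum of the two regrets is therefore at least
$$c\int\min(p^+,p^-)\,dt\int_{\tau^+}^{\tau^-}\min(z-\tau^+,\tau^--z)\,dz\ge cd.\qquad\square$$

**Lemma 2.** *Under* (A1)–(A3)*, $d_L\to0$ and $\sum_Ld_L/(L\ln L)<\infty$. If* (A4) *also holds, then $\sum_Ld_L/L<\infty$.*

*Proof.* For any $a$, write $\Lambda_0=(\alpha_L-a)X+(aX-x_0'H/2)$. Since $X\Gamma X'\le R$, relations (3) and (9) give
$$d_L\le2\{\operatorname{mse}(a)-k_L\}+K(1+\|aX\|^2)/n.\tag{12}$$

Let $2M\le L$ and $w=e_0-\alpha_M$. Choose $s^*$ that maximizes $|w|$, so that $|w(s^*)|\ge1$. Define $a$ by
$$e_0-a=w(\cdot+s^*)/w(s^*).$$
Then $a$ is supported in $D_{2M}$ and $|a(s)|\le1$. By stationarity, $\operatorname{mse}(a)\le k_M$. Applying (9) on $D_{2M}$ gives $\|aX\|\le KM^m$. Hence
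$$d_L\le2(k_M-k_L)+KM^{2m}/L^m.$$

Put $M_i=2^{3^i}$ and take $M=M_{i-1}$. Then
$$\max_{M_i\le L<M_{i+1}}d_L\le2(k_{M_{i-1}}-k_{M_{i+1}})+KM_i^{-m/3}.$$
The right side is summable in $i$. The sums of $1/(L\ln L)$ over these blocks are bounded, which proves the first assertion.

Now assume (A4), and put $\nu_j=k_{2^{j-1}}-k_{2^j}$. By (3), $\|\alpha_{2^j}-\alpha_{2^{j-1}}\|^2\le\nu_j/v_0$. This difference is supported in $D_{2^j}$, so
$$\|\alpha_{2^i}X\|\le K+K\sum_{j=1}^i2^{jm/2}\sqrt{\nu_j}.$$
Use (12) with $a=\alpha_{2^i}$, followed by the Cauchy–Schwarz inequality:
$$\max_{2^i\le L<2^{i+1}}d_L\le2\nu_{i+1}+K2^{-im}+K\sum_{j=1}^i2^{-(i-j)m/2}\nu_j.$$
Since $\sum\nu_j\le1$, the right side is summable in $i$. $\square$

In the first construction, the reciprocal spectral density has increasingly narrow peaks at zero. The labels form a checkerboard with sparse solid patches. Uncertainty about the common level of the means and uncertainty about their difference take turns in keeping $d_L$ large.

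**Lemma 3.** *If* (7) *holds, there is a model with constant means satisfying* (A1)–(A3)*, with $n_1/n_2\to1$, $k_\infty>0$ and $d_L\ge cb_n$ for large $L$.*

*Proof.* **The field.** For $i\ge1$, let
$$N_i=\bigl\lceil100^{(3/2)^{i-1}}\bigr\rceil,\qquad \epsilon_i=\max(b_{N_i},i^{-2}).$$
Then $N_{i+1}>5N_i$ and $N_{i+1}\asymp N_i^{3/2}$. By (7) and monotonicity, $\sum\epsilon_i<\infty$. Every negative power of $N_i$ is $o(\epsilon_i)$.

Put $\theta_N(s)=\prod_{j=1}^m(1-|s_j|/N)_+$. Its Fourier transform $\hat\theta_N$ is a product of Fejér kernels, so $0\le\hat\theta_N\le N^m$. Define
$$\mathcal G_N(z)=\sum_{s,t}\theta_N(s-t)z(s)z(t)=N^{-m}\sum_W\Bigl(\sum_{s\in W}z(s)\Bigr)^2,\tag{13}$$
where $W$ runs over all lattice cubes with $N^m$ sites. We use the same symbol for a quadratic form and its bilinear form. We have
$$\mathcal G_N(z)\le\min\bigl(\|z\|_1^2,\ N^m\|z\|^2\bigr).\tag{14}$$
Moreover, $0\le1-\theta_N(s)\le m|s|/N$, and therefore
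$$\mathcal G_N(z)\le8mM/N\quad\text{if }\operatorname{supp}z\subset B_M,\ \ \sum_sz(s)=0,\ \ \|z\|_1\le2.\tag{15}$$

Let $A=3\cdot11^m$. Set $\mu_1=1$, $\mu_{N_i}=A\epsilon_i$, $\mu_{3N_i}=\epsilon_i$, and $\mu_N=0$ otherwise. The function $g=\sum\mu_N\hat\theta_N$ is even and integrable, and $g\ge1$. Take $f=c_0/g$, with $c_0$ chosen so that $\int f=1$. Then $f\le c_0$, $k_\infty>0$, and
$$\mathcal G:=\sum_N\mu_N\mathcal G_N=c_0\mathcal E.$$

**The labels.** Let $w(s)=(-1)^{s_1+\dots+s_m}$. Let $F_i$ be the set of sites in $(N_i,N_i+N_i^{5/6}]^m$ at which $w=-1$. Its size is $\ell_i\asymp N_i^{5m/6}$. Put
$$y=w-e_0+2\sum_i1_{F_i}.$$
Then $|n_1-n_2|=O(n^{5/6})$, so (A1)–(A3) hold.

Let $J$ be the minimum of $\mathcal G(z)$ over sequences equal to $e_0$ on $B_L$. Let $\tilde J$ be the minimum over sequences equal on $B_L$ to $e_0-t_1\mathbf1-t_2y$ for some $t_1,t_2$. By (5) and (10),
$$J-\tilde J=\frac{c_0}{k}-\frac{c_0}{k+d}\le Kd_L.$$
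It suffices to prove that $J-\tilde J\ge c\epsilon_i$ for $N_i\le L<N_{i+1}$ and large $i$, since $b_n\le\epsilon_i$ in this range.

**The range $N_i\le L\le5N_i$.** For $N\le N_i$, all $N^m$ cubes in (13) that contain the origin lie in $B_L$. Hence $J\ge\sum_{N\le N_i}\mu_N$.

Let $\phi=1_{B_L}/|B_L|$. The sequence $z=e_0-\phi$ is admissible for $\tilde J$. For $N\le N_i$, we have $\mathcal G_N(e_0,\phi)=N^m/|B_L|$, so (14) gives
$$\mathcal G_N(z)\le1-N^m/|B_L|.$$
For $N=N_i$ this is at most $1-11^{-m}$. Also $\mathcal G_{3N_i}(z)\le2$, and (15) controls all $N\ge N_{i+1}$. Thus
$$J-\tilde J\ge(11^{-m}A-2)\epsilon_i-O(N_i/N_{i+1})=(1-o(1))\epsilon_i.$$

**The range $5N_i<L<N_{i+1}$.** Write $\mathcal G=\mathcal G^-+\mathcal G^+$, where the first part contains the terms with $N\le3N_i$ and the second those with $N\ge N_{i+1}$. Let $u=1_{F_i}/\ell_i$. It is supported in $B_{2N_i}$, where $\theta_{3N_i}\ge3^{-m}$. Using (14), we obtain
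$$\mathcal G^-(e_0,u)\ge3^{-m}\epsilon_i,$$
$$\mathcal G^-(u)\le(A+1)\epsilon_i+KN_{i-1}^m/\ell_i=(A+1)\epsilon_i+O(N_i^{-1/6}).$$

Let $z^*=e_0+\zeta$ attain $J$. Since $\zeta$ vanishes on $B_L$ and $L>5N_i$, it is $\mathcal G^-$-orthogonal to both $e_0$ and $u$. Take $t=3^{-m}/(A+1)$ and
$$z_t=(1-t)z^*+t(e_0-u)=e_0-tu+(1-t)\zeta.$$
By this orthogonality,
$$\mathcal G^-(z_t)\le\mathcal G^-(z^*)-2t\,\mathcal G^-(e_0,u)+t^2\mathcal G^-(u)\le\mathcal G^-(z^*)-3^{-m}t\epsilon_i+O(N_i^{-1/6}).$$
By convexity and (15),
$$\mathcal G^+(z_t)\le(1-t)\mathcal G^+(z^*)+t\,\mathcal G^+(e_0-u)\le\mathcal G^+(z^*)+O(N_i/N_{i+1}).$$

It remains to replace $u$ by a multiple of $y$. On $B_L$ we have $y/(2\ell_i)=u+\tilde u$, where
$$\tilde u=\frac1{2\ell_i}\Bigl(w1_{B_L}-e_0+2\sum_{j<i}1_{F_j}\Bigr).$$
The sum of $w$ over a rectangular box has modulus at most 1, and $(2L+N)^m$ cubes in (13) meet $B_L$. So $\mathcal G_N(w1_{B_L})\le(2L+1)^m$ for every $N$. Together with (14), this gives
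$$\mathcal G(\tilde u)\le K(N_{i+1}^m+\ell_{i-1}^2)/\ell_i^2=O(N_i^{-1/6}).$$
The sequence $z_t-t\tilde u$ is admissible for $\tilde J$, and $\mathcal G(z_t)$ is bounded. Hence
$$\tilde J\le\mathcal G(z_t)+O(N_i^{-1/12})\le J-3^{-m}t\epsilon_i+o(\epsilon_i).\qquad\square$$

In the second construction, the field is close to white noise. Its correlations are chosen so that the kriging weights approximately follow the labels.

**Lemma 4.** *If* (8) *holds and $\eta>0$, there is a model with constant means satisfying* (A1)–(A4)*, with $n_1/n_2\to1$, $|f-1|\le\eta$ and $d_L\ge cb_n$ for large $L$.*

*Proof.* We may assume that $\eta$ is sufficiently small in terms of $m$. The constants $K_0,K_1,K_2,c_1$ below depend only on $m$.

**The labels.** By [11], there are signs $\varsigma_0,\varsigma_1,\dots$ such that
$$\Bigl|\sum_{j<N}\varsigma_j\exp(\mathrm ij\omega)\Bigr|\le5\sqrt N\quad\text{for all }N\ge1,\ \omega\in\mathbb R.$$
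For $s\ne0$, put $y(s)=\prod_{j=1}^m\varsigma_{|s_j|}$. Then
$$\sup_\omega\Bigl|\sum_{s\in D_L}y(s)\exp(\mathrm i\,s\cdot\omega)\Bigr|\le KL^{m/2}.\tag{16}$$
Taking $\omega=0$ gives $n_1/n_2\to1$, and hence (A1) and (A3).

Let $L_i=16^i$. For $i\ge1$, define
$$S_i=B_{L_i}\setminus B_{L_{i-1}},\qquad \Pi_i=\{s:L_i/2<|s|\le3L_i/4\},\qquad y_i=|\Pi_i|^{-1/2}\,y1_{\Pi_i}.$$
We have $|\Pi_i|\ge(L_i/2)^m$. The trigonometric polynomial $\hat y_i$ is real and even, and has $L^2$ norm 1. By (16), $|\hat y_i|\le K_0$.

**The field.** By (8), $\sum b_{L_i}<\infty$. Define positive numbers $a_i$ by $a_i^2=c\max_{1\le j\le i}4^{j-i}b_{L_j}$, with $c$ so small that $\sum a_i^2\le\eta^2$. Then $a_i/2\le a_{i+1}\le a_i$. Set
$$h_0=0,\qquad h_i=h_{i-1}+a_i\hat y_i\,(1-h_{i-1}^2).$$
If $|t|\le1$ and $|a|\le1/2$, then $|t+a(1-t^2)|\le1$. So $|h_i|\le1$ for all $i$, provided that $K_0\eta\le1/2$.

Let $r_i$, $i\geq 1$, be the sequence of Fourier coefficients of $h_i-h_{i-1}$. Inductively, $h_{i-1}$ has frequencies in $B_{L_{i-1}}$, and so
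$$\operatorname{supp}r_i\subset\{s:3L_i/8<|s|\le7L_i/8\}\subset S_i.\tag{17}$$
The increments $h_i-h_{i-1}$ are therefore orthogonal, with $L^2$ norms at most $a_i$. Thus each $h_i$ has $L^2$ norm at most $\eta$. The $h_i$ converge in $L^2$ to an even function $h$ with $|h|\le1$ and $\int h=0$.

Take $f=1+\eta h$. Then $r=e_0+\eta\sum_{i\ge1} r_i$, and the recursion gives
$$\|r_i*z\|\le K_0a_i\|z\|,\qquad \|r_i-a_iy_i\|\le K_0\eta a_i.\tag{18}$$

**The kriging weights.** We have $\|R^{-1}\|\le2$, $\|R^{-1}-I\|\le2\eta$ and $\|\alpha_L\|\le2\eta^2\le\eta$. By (17), $\alpha_{L_0}=0$. The normal equations say that $r*\alpha_L=r$ on $D_L$. Put $g_i=(r-r*\alpha_{L_{i-1}})1_{S_i}$. Regarding the weights as columns, we obtain
$$\alpha_L-\alpha_{L_{i-1}}=R^{-1}(g_i1_{D_L}),\qquad L_{i-1}\le L\le L_i.\tag{19}$$

Let $K_1=2K_0+8$ and assume that $K_1\eta\le1$. We claim that
$$\|g_i-\eta a_iy_i\|\le K_1\eta^2a_i.\tag{20}$$
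For $i=1$, this follows from $g_1=\eta r_1$ and (18). For $i\ge2$, relation (17) shows that on $S_i$,
$$g_i=\eta r_i-\eta\,r_i*\alpha_{L_{i-2}}-(r-e_0)*(\alpha_{L_{i-1}}-\alpha_{L_{i-2}}).$$
By (18), the first term is within $K_0\eta^2a_i$ of $\eta a_iy_i$, and the second has norm at most $K_0\eta^2a_i$. By (19) and the induction hypothesis,
$$\|\alpha_{L_{i-1}}-\alpha_{L_{i-2}}\|\le2\|g_{i-1}\|\le4\eta a_{i-1}\le8\eta a_i.$$
Convolution with $r-e_0$ has norm at most $\eta$, so the third term has norm at most $8\eta^2a_i$. This proves (20).

Combining (19) and (20), we find that
$$\|\alpha_L-\alpha_{L_{i-1}}-\eta a_iy_i1_{D_L}\|\le(K_1+4)\eta^2a_i,\qquad L_{i-1}\le L\le L_i.$$
Take the inner product with $y$ on $D_{L_i}$. This gives
$$(\alpha_L-\alpha_{L_{i-1}})y\ge\eta a_i\frac{|\Pi_i\cap D_L|}{|\Pi_i|^{1/2}}-K_2\eta^2a_iL_i^{m/2}.$$
For $L=L_i$ and small $\eta$, the right side is at least $c_1\eta a_iL_i^{m/2}$. Thus every complete shell contributes a positive amount. For $L_i\le L\le L_{i+1}$, keeping only the last complete shell and the incomplete one gives
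$$\alpha_Ly\ge\eta a_iL_i^{m/2}(c_1-4^mK_2\eta)\ge ca_i\sqrt n.$$
Since $y'R^{-1}y\le2n$, inequality (6) yields $d_L\ge ca_i^2\ge cb_{L_i}\ge cb_n$. $\square$

*Proof of Theorem 1.* Lemmas 1(i) and 2 give the last paragraph of the theorem, and the same conclusions for $\rho_L^*$.

If $(b_n)$ is a lower rate under (A1)–(A3), it follows that $\sum_Lb_{n_L}/(L\ln L)<\infty$. By monotonicity,
$$\sum_{n_L\le j<n_{L+1}}\frac{b_j}{j\ln j}\le\frac{Kb_{n_L}}{L\ln L},$$
so (7) holds. Under (A4), the same argument without the logarithms gives (8).

Conversely, suppose that (7) or (8) holds. Replacing $b_n$ by $\max(b_n,n^{-1/2})$ preserves convergence. Take the model of Lemma 3 or Lemma 4 for this sequence. It has $k_\infty>0$ and $nd_L\to\infty$, while $d_L\to0$ by Lemma 2. Lemma 1(iii) now gives all the remaining assertions. $\square$

## 4 The range of validity of the expansion

We now determine which correlations give the classical orders for every design. We assume that $1/f$ is integrable. By Kolmogorov's interpolation formula, this excludes exactly the fields for which the Bayes error tends to zero.

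**Theorem 2.** *Let $f$ be bounded and $1/f$ integrable. Call $(x,y)$ admissible if $x$ is bounded and* (A1)–(A3) *hold. The following statements are equivalent.*

*(a) $\sum_{s\in\mathbb Z^m}|r(s)|<\infty$ and* (A4) *holds.*

*(b) $\mathrm{Rem}_L=O(n^{-2})$ for all admissible $(x,y)$ and all $\Psi$ with $\delta\ne0$.*

*(c) $\rho_L^*=O(1/n)$ for all admissible $(x,y)$ and all $\Psi$ with $\delta\ne0$.*

*If (a) fails, then (b) and (c) fail for a model with constant means and $n_1/n_2\to1$.*

*Proof.* Assume (a). We use the following result ([13]; see [14, Theorem 3(c)] for $\mathbb Z^m$). If a matrix $M$ is boundedly invertible on $\ell^2(\mathbb Z^m)$ and $|M(s,t)|\le a(s-t)$ for some $a\in\ell^1$, then $|M^{-1}(s,t)|\le\tilde a(s-t)$ for some $\tilde a\in\ell^1$.

Following the block construction in [14], choose disjoint translates of all the sets $D_L$. Let $M$ be block diagonal, with the corresponding correlation matrix on each translate and the identity on the remaining sites. It is dominated by $|r|$ and boundedly invertible by (A4). Hence
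$$\|\alpha_L\|_1\le\|\tilde a\|_1\|r\|_1\quad\text{for all }L.$$
For bounded regressors, $\Lambda_0$ is therefore bounded, and $d_L=O(1/n)$ by (9). Lemma 1(ii) gives (b). With (2), it also gives $\rho_L=O(1/n)$ locally uniformly in $\beta$, which implies (c).

Now suppose that (a) fails. Let $\theta(s)$ be the Fourier coefficients of $1/f$. If they were absolutely summable, then $1/f$ would have a continuous version with values in $[1/v,\|\theta\|_1]$. Wiener's lemma would then give (a). Thus $\sum|\theta(s)|=\infty$.

For finitely supported $u$ and large $L$, the quantity $u'\bar R^{-1}u$ is the squared $\mathcal E$-norm of the projection of $u$ on the span of $r(\cdot-s)$, $s\in B_L$. It therefore converges to $\mathcal E(u)$. By polarization and (4),
$$\alpha_L(s)\to-k_\infty\theta(s),\qquad s\ne0.\tag{21}$$
Also, (10) gives
$$u'R^{-1}u\le\theta(0)\|u\|_1^2\quad\text{for }u\text{ supported in }D_L.\tag{22}$$

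Put $M_0=2$. Given $M_{j-1}$, choose a finite set $F_j$ outside $B_{M_{j-1}}$, contained in a single coset of $2^j\mathbb Z^m$, such that $\theta\ne0$ on $F_j$ and $\sum_{F_j}|\theta|\ge j$. This is possible because the series diverges on at least one coset.

Let $u_j=-\operatorname{sign}\theta$ on $F_1\cup\dots\cup F_j$, and $u_j=0$ elsewhere. By (21), we can choose $M_j\ge2^{j+1}$ so large that
$$F_j\subset B_{M_j},\qquad \|u_j\|_1^2\le n_{M_j},\qquad \alpha_{M_j}u_j\ge jk_\infty/2.$$
Each $F_j$ is finite, and $|F_j\cap B_L|\le(3L/2^j)^m$ for all $L$. By dominated convergence, $\bigcup F_j$ has density zero.

Set $y=-\operatorname{sign}\theta$ on this union, and assign independent fair signs to the other training sites. Almost surely, $n_1/n_2\to1$.

Take $L=M_j$. By symmetry, $\alpha_Ly\ge jk_\infty/2$ with probability at least $1/2$. By (22), $E(y'R^{-1}y)\le2\theta(0)n$, so $y'R^{-1}y\le8\theta(0)n$ with probability at least $3/4$. By (6), $nd_L\ge cj^2$ with probability at least $1/4$.

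With probability at least $1/4$, this happens for infinitely many $j$. Fix such a configuration for which also $n_1/n_2\to1$. By Lemmas 2 and 1(iii), along a subsequence we have $n\rho_L^*\to\infty$. Along the same subsequence, $n^2|\mathrm{Rem}_L|\to\infty$ for all but at most two values of $\Delta$. $\square$

## 5 Examples and discussion

The first example shows that the classical orders can fail for a correlation of finite range, for every admissible label configuration. Take $m=3$ and constant means. Let $r=-1/6$ at the six nearest neighbours of the origin, and $r=0$ at all other nonzero lattice lags. Then
$$f(\omega)=1-(\cos\omega_1+\cos\omega_2+\cos\omega_3)/3\le2,$$
and $1/f$ is integrable. Any labels satisfying (A3) give a model satisfying (A1)–(A3).

Here $I-\bar R$ is the transition matrix of simple random walk killed on leaving $B_L$. So $(\bar R^{-1}\mathbf1)(s)$ is the mean exit time from $s$. The squared Euclidean norm of the walk minus the elapsed time is a martingale. Hence the mean exit time is at least $(L+1)^2$ at the origin and at most $3(L+1)^2$ everywhere. Taking $t_2=0$ in (5) gives
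$$\frac{d_L}{k_L^2}\ge\frac1{k_L}-\frac1{k_L+d_L}\ge\frac{(e_0'\bar R^{-1}\mathbf1)^2}{\mathbf1'\bar R^{-1}\mathbf1}\ge\frac1{24(L+1)}.$$
By Lemmas 1 and 2, $\rho_L^*\ge cn^{-1/3}$ for large $L$. Except for at most two values of $\Delta$, also $|\mathrm{Rem}_L|\ge cn^{-2/3}$.

The second example contains a hole effect. Let $m=1$ and
$$r(h)=\tfrac12\exp(-|h|)+\tfrac12\,\frac{\sin h}{h}.$$
Its lattice spectral density is bounded above and away from zero, but the correlations are not absolutely summable. By Theorem 2, some label configuration with $n_1/n_2\to1$ has $\limsup n\rho_L^*=\infty$.

The third example is the isotropic exponential correlation used in [4]. It is absolutely summable. Its lattice spectral density is bounded away from zero, because it is the periodization of a positive continuous density. Theorem 2 therefore confirms the remainder $O(n^{-2})$ for this model on growing cubes, for all admissible designs.

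These results show where the argument of [4] needs an additional hypothesis. The derivatives of the conditional error rate with respect to $\hat\beta$ contain powers of $\Lambda_0$, and (A1)–(A3) do not keep $\Lambda_0$ bounded. When $k_\infty>0$, the main term of (2) is still correct, with the remainder given by Lemma 1(ii). But that term need not have order $1/n$, and Theorem 1 shows that no change of classifier can restore this order in the local minimax sense.
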